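# TEMPORAL ALIASING BEYOND ARITHMETIC: A SHARP JUMP-RATE MOMENT TEST FOR THE SOURCE-TIME GROUP LAW

Claude

*Autonomous unpublished manuscript*

## Abstract

For a finite-state continuous-time Markov chain, the transition kernels at a set of source times determine the kernel at every positive time in the closed group they generate. We determine which moment conditions on the exit rate $q$ preserve this law on countable state spaces. Let $w\ge0$ be nondecreasing, and consider nonexplosive chains for which $(1+q)e^{w(q)}$ has finite mean at every time from every start. If $\int_1^\infty\sqrt{w(\lambda)}\,\lambda^{-3/2}d\lambda$ diverges, the group law holds. If it converges, the only identified times are those forced by a Fine–Wilf periodicity relation that needs no moment assumption. For $w(\lambda)\sim\lambda/\log^p\lambda$, the law therefore holds at $p=2$ and fails for every $p>2$. In the convergent case, two uniformly ergodic chains in the class can agree at all times $t\ge1$ and yet, from one start, be nearly singular at a prescribed earlier time. For targets in the group that periodicity does not force, the same integral decides whether a moment bound limits the number of queries needed to choose between two known finite-state control models with a fixed action gap.

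## 1 Introduction

In the endpoint model of Anonymous (2027), a learner chooses a starting state, an action and a duration from a legal set $D$, and sees the final state. It must then act for a duration $r$ that it cannot query. On a finite state space, that paper shows that the source kernels determine the kernel at each positive time in

$$\mathcal T(D):=\overline{\operatorname{span}_{\mathbb Z}D}.$$

Its proof multiplies kernels by their inverses.

Queues and population processes have countably many states and often have unbounded rates. The proof cannot reach them: by the recent solution of Kendall's Markov group conjecture, a kernel at positive time has a bounded inverse on $\ell^1$ only when the rates are bounded (Gregosiewicz, 2026). We ask how far the conclusion reaches. For a nondecreasing $w:[0,\infty)\to[0,\infty)$, put

$$\Phi(\lambda):=(1+\lambda)e^{w(\lambda)},\qquad \mathcal I(w):=\int_1^\infty\frac{\sqrt{w(\lambda)}}{\lambda^{3/2}}\,d\lambda. \tag{1}$$

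The answer is:

> Finite $\Phi$-moments of the exit rate preserve the whole group law when $\mathcal I(w)=\infty$. When $\mathcal I(w)<\infty$, they identify no time that was not identified without them.

**Contributions.** (i) *The group law without inverses.* A divergent integral gives a backward stability estimate that is independent of the state space and the largest rate. The group law follows even if only one of the two chains satisfies the moment condition.

(ii) *Matching exact aliases.* For every convergent integral, every $D$, and every target outside an explicit set $\mathcal Z(D)$, we construct countable-state models in the moment class with identical source laws and opposite optimal actions. The action gap can be arbitrarily close to one.

(iii) *A finite-state threshold.* On $\mathcal T(D)\setminus\mathcal Z(D)$, the same test separates bounded from unbounded query cost for two known finite-state models under a moment bound.

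**Which targets can be recovered?**

| Target $r>0$ | Status |
|---|---|
| $r\in\mathcal Z(D)$ | identified among all nonexplosive chains |
| $r\in\mathcal T(D)\setminus\mathcal Z(D)$ | identified in the moment class iff $\mathcal I(w)=\infty$ |
| $r\notin\mathcal T(D)$ | aliased already with three states |

**Scope.** The test is exact for moment classes and requires only monotonicity of $w$. An individual chain with heavier rate tails may still be identified for other reasons.

## 2 Model and the Identified-Time Dichotomy

A *chain* is a nonexplosive Markov jump process on a finite or countable set, with conservative generator $Q$, finite exit rates $q(x)=-Q(x,x)$, and kernels $P_t$. Measures carry the $\ell^1$ norm $\|\cdot\|$. Let $\mathcal C_w$ be the class of chains with

$$\mathbb E_x\Phi(q(X_t))<\infty\qquad\text{for all }x\text{ and }t\ge0.$$

The source set $D\subset(0,\infty)$ is nonempty and may be infinite. Let $\operatorname{Id}_w(D)$ consist of the times $r>0$ such that any two chains in $\mathcal C_w$ on a common state space with $P_\Delta=\widetilde P_\Delta$ for all $\Delta\in D$ also have $P_r=\widetilde P_r$.

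Call $f:[0,L]\to\mathbb R$ *$D$-periodic* if $f(s+\Delta)=f(s)$ whenever $\Delta\in D$ and $0\le s\le L-\Delta$. Define

$$\mathcal Z(D):=\{r>0:\ f(r)=f(0)\text{ for every }L>r\text{ and every continuous }D\text{-periodic }f\text{ on }[0,L]\}.$$

**Theorem 2.1 (Identified-time dichotomy).** *For every nondecreasing $w\ge0$ and every source set $D$,*

$$\operatorname{Id}_w(D)=\begin{cases}\mathcal T(D)\cap(0,\infty),&\mathcal I(w)=\infty,\\ \mathcal Z(D),&\mathcal I(w)<\infty.\end{cases}$$

*The set of times identified among all chains is also $\mathcal Z(D)$.*

For $p>0$ and $w(\lambda)=\lambda/\log^p(e^p+\lambda)$, the integral diverges exactly when $p\le2$. The case $p=2$ contains every chain whose exit rate has an exponential tail at each fixed time from each start, including linear birth–death processes with immigration.

The two answers in Theorem 2.1 can be far apart.

**Proposition 2.2 (Times forced by periodicity).**

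1. *$\mathcal Z(D)$ contains $D$ and no time below $\inf D$. In particular, $\mathcal Z([1,\infty))=[1,\infty)$.*
2. *$\mathcal Z(\{3,5\})=\{3,5,6,7,\dots\}$.*
3. *If $a/b$ is irrational, then $\mathcal Z(\{a,b\})$ contains $[a+b,\infty)$ and meets $(0,c]$ in a finite set for each $c<a+b$.*

Appendix A proves the proposition and deduces Theorem 2.1 from the next two sections.

## 3 Backward Stability Under a Divergent Integral

**Theorem 3.1 (Backward stability).** *Suppose $\mathcal I(w)=\infty$. For all $a,B,\varepsilon>0$ there is $\eta=\eta(w,a,B,\varepsilon)>0$ with the following property. If a chain and an initial law $\nu$ satisfy $\mathbb E_\nu\Phi(q(X_t))\le B$ for $0\le t\le a+1$, then every signed measure with $|\mu|\le\nu$ obeys*

$$\|\mu P_a\|\le\eta\quad\Longrightarrow\quad\|\mu\|\le\varepsilon.$$

**Corollary 3.2 (One-sided group law).** *Suppose $\mathcal I(w)=\infty$. If a chain in $\mathcal C_w$ agrees with any other chain at all times in $D$, the two agree on $\mathcal T(D)\cap[0,\infty)$.*

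**Proof mechanism.** Stopping the chain when its rate exceeds $\Lambda$ costs $O(e^{-w(\Lambda)})$. The stopped evolution is entire in time, and near a positive time it grows only like $e^{O(\Lambda y^2)}$ at imaginary height $y$. Smallness therefore propagates backward over a distance of order $\sqrt{w(\Lambda)/\Lambda}$. Divergence of $\mathcal I(w)$ lets these steps cover any interval. Appendix B gives the proofs.

## 4 Exact Aliasing Under a Convergent Integral

In the target task, the learner starts at a state $o$, holds one of two actions for time $r$, and receives a known terminal reward $g$ with values in $[0,1]$.

**Theorem 4.1 (Aliases with almost maximal gap).** *Suppose $\mathcal I(w)<\infty$, $r\in(0,\infty)\setminus\mathcal Z(D)$, and $0<\gamma<1$. There are two irreducible, uniformly ergodic countable-state chains $Q^+,Q^-\in\mathcal C_w$, a state $o$, and a $\{0,1\}$-valued reward $g$ such that:*

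1. *they have the same exit rates and the same stationary law $\pi$, with $\mathbb E_\pi\Phi(q)<\infty$;*
2. *$P^+_\Delta=P^-_\Delta$ for every $\Delta\in D$;*
3. *$P^+_rg(o)-P^-_rg(o)\ge\gamma$.*

*Hence every adaptive source-only learner has expected regret at least $\gamma/2$ in one of the two-action models $(Q^+,Q^-)$ and $(Q^-,Q^+)$.*

A fair coin has regret at most $1/2$ without any data, so the lower bound is optimal as $\gamma\uparrow1$. The theorem applies even when every duration $t\ge1$ is legal and $r$ is arbitrarily close to $1$ from below.

**Proof mechanism.** A line of $N$ states crossed at rate $N$ approximately translates a smooth function in time. We represent its error by a faster line that is entered rarely, and repeat. When $\mathcal I(w)<\infty$, the resulting tree translates a class of compactly supported functions exactly, up to a factor $e^{-t}$. Coupling this tree to its time reversal turns any continuous $D$-periodic function with $f(r)\ne f(0)$ into an alias pair. Appendix C gives the construction.

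## 5 Finite-State Query Cost

Fix $w$, $D$ and $r>0$. An instance consists of a finite state space, a start $o$, a reward $g$, and two candidate two-action models known to the learner. It is *$(B,\gamma)$-admissible* if all four chains satisfy

$$\sup_{t\ge0}\mathbb E_o\Phi(q(X_t))\le B$$

and the two models prefer opposite actions at $o$, each by at least $\gamma$.

The cost of an instance is the least number of adaptive source queries that suffices to return the best action with probability at least $2/3$ under both models. Let $\mathsf N(B,\gamma)$ be the supremum of this cost over admissible instances of all sizes.

**Theorem 5.1 (Finite-state threshold).**

1. *If $\mathcal I(w)=\infty$ and $r\in\mathcal T(D)$, then $\mathsf N(B,\gamma)<\infty$ for all $B,\gamma>0$.*
2. *If $\mathcal I(w)<\infty$ and $r\notin\mathcal Z(D)$, then for every $\gamma\in(0,1)$ there is $B<\infty$ with $\mathsf N(B,\gamma)=\infty$.*

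For $r\in\mathcal T(D)\setminus\mathcal Z(D)$, every finite instance is identifiable. The integral decides whether that identification is uniform under the moment bound. Appendix D proves both parts.

## 6 Related Work, Scope, and Conclusion

**Positioning.** Distinct chains with a common skeleton go back to Speakman (1967). The control model, the finite-state group law and the two-point regret argument used here are from Anonymous (2027). Aznagulov (2026) identifies finite generators from randomized durations above a minimum gap, also by inverting kernels.

On countable spaces, Eisner and Radl (2020) study the existence of positive embeddings, and Glynn and Iglehart (1988) give conditions that exclude convergence to equilibrium in finite time. Gregosiewicz (2026) shows that a kernel is bounded below on zero-mass measures exactly when the rates are bounded. Theorem 3.1 gives a weaker form of stability that survives unbounded rates and suffices for identification.

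Several tools are classical. Proposition 2.2 is a form of the periodicity theorem of Fine and Wilf (1965), and identification on $\mathcal Z(D)$ parallels the easy direction of the zigzag theorem of Isbell (1966). Deducing uniqueness from fast entire approximation follows Bernstein and Beurling (see Koosis, 1988). Smoothing by infinitely many uniform densities is the standard Denjoy–Carleman construction (Hörmander, 1983, §1.3). The contribution is the moment test (1) and the exact Markov realization that matches it.

**Scope and conclusion.** Across the classes $\mathcal C_w$, the identified set takes only two values, and one integral selects between them. Our examples are engineered. We do not optimize the modulus in Theorem 3.1, and the upper bound in Theorem 5.1 concerns two known candidates.

## A Dichotomy and Periodicity Proofs

*Proof of Theorem 2.1.* Let two chains agree on $D$. For states $x,y$ and $L>r$, the function

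$$f(s)=(P_s\widetilde P_{L-s})(x,y)$$

is continuous, because both semigroups are strongly continuous contractions on $\ell^1$. It is $D$-periodic because $P_\Delta=\widetilde P_\Delta$. If $r\in\mathcal Z(D)$, then $P_r\widetilde P_{L-r}=\widetilde P_L$, and letting $L\downarrow r$ gives $P_r=\widetilde P_r$.

When $\mathcal I(w)<\infty$, Theorem 4.1 excludes every other time. Taking $w=0$ also settles the class of all chains.

When $\mathcal I(w)=\infty$, Corollary 3.2 identifies every positive time in $\mathcal T(D)$. If $r\notin\mathcal T(D)$, then $\mathcal T(D)=h\mathbb Z$ for some $h>0$. Theorem 3.1 of Anonymous (2027) supplies two three-state chains that agree at $h$ and differ at $r$, and finite chains belong to $\mathcal C_w$. □

*Proof of Proposition 2.2.* Let $O_L$ be the set reachable from $0$ by steps $\pm\Delta$, $\Delta\in D$, without leaving $[0,L]$. If $r>0$ lies in $O_r$, then $r\in\mathcal Z(D)$. If $r<L<\inf D$, the function $f(s)=s$ excludes $r$. This proves part 1.

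We claim that $\mathcal Z(D)\cap(0,L)\subset O_L$ whenever $D$ and $O_L$ are finite. Given $r\in(0,L)\setminus O_L$, take $0<h<\operatorname{dist}(r,O_L)$ so small that each point $p\pm\Delta\notin[0,L]$, with $p\in O_L$, is farther than $h$ from $[0,L]$. If $s,s\pm\Delta\in[0,L]$ and $|s-p|<h$, then $p\pm\Delta\in O_L$. Hence $(h-\operatorname{dist}(s,O_L))_+$ is $D$-periodic, and it separates $0$ from $r$.

For $D=\{3,5\}$, all $O_L$ lie in $\mathbb Z$ and $O_{4.5}=\{0,3\}$. The walk $0,3,6,1,4,7$ reaches $7$. The other listed times are sums of source times.

For part 3, rotation by $a$ on the circle $[0,a+b)$ moves each point by $a$ or $-b$, and its forward and backward orbits are dense. If $L\ge a+b$, a continuous $D$-periodic function is thus constant on $[0,a+b)$, and then on $[0,L]$. If $L<a+b$, the set $O_L$ lies in an orbit segment that avoids the arc $(L,a+b)$, so it is finite. □

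## B Backward-Stability Proofs

### B.1 Propagation of smallness

We use the following case of the two-constants theorem. Let $F$ be entire, with $|F|\le M$ on $|z-s|\le\rho$ and $|F|\le\delta$ on $[s,s+\rho]$, where $\delta\le1\le M$. Then

$$|F(s-\rho/36)|\le\delta^{3/4}M^{1/4}. \tag{2}$$

Indeed, the square root maps the unit disc slit along $[0,1]$ onto a half-disc. Seen from $-1/36$, the circle therefore has harmonic measure $(4/\pi)\arctan(1/6)<1/4$, and (2) follows from subharmonicity of $\log|F|$.

*Proof of Theorem 3.1.* **Truncation.** Let $Q^\Lambda$ be obtained by making the states with $q>\Lambda$ absorbing. A path that visits these states by time $T=a+1$ either occupies one at time $T$ or jumps from one during $[0,T]$. The expected number of such jumps is

$$\int_0^T\mathbb E_\nu\big[q(X_t)\mathbf 1\{q(X_t)>\Lambda\}\big]\,dt\le TBe^{-w(\Lambda)}.$$

The probability of occupying such a state at time $T$ is at most $Be^{-w(\Lambda)}$. Coupling the two chains until the first visit gives

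$$\|\mu P_t-\mu e^{tQ^\Lambda}\|\le Ce^{-w(\Lambda)},\qquad 0\le t\le a+1,\quad C:=2(a+2)B. \tag{3}$$

Since $I+Q^\Lambda/\Lambda$ is stochastic and $\|\mu\|\le1$,

$$\|\mu e^{zQ^\Lambda}\|\le e^{\Lambda(|z|-\operatorname{Re}z)},\qquad z\in\mathbb C. \tag{4}$$

**Scales.** Divergence of the integral makes $w$ unbounded. For $j\ge0$, let $\Lambda_j$ be the least element of $\{1,2,4,\dots\}$ with $w(\Lambda_j)\ge4^j$. For $\lambda\ge1$,

$$\sqrt{w(\lambda)}\le1+\sum_{j\ge0}2^j\mathbf 1\{w(\lambda)\ge4^j\}\le1+\sum_{j\ge0}2^j\mathbf 1\{\lambda>\Lambda_j/2\}.$$

Integrating against $\lambda^{-3/2}$ shows that $\sum_j2^j\Lambda_j^{-1/2}=\infty$. Put

$$t_0:=\min\{1,a,\varepsilon/(4B)\},\qquad\rho_j:=\tfrac12t_0\min\{1,2^j\Lambda_j^{-1/2}\}.$$

Then $\sum_j\rho_j=\infty$. Fix $j_0\ge1$ with $\exp(4^{j_0-1})\ge\max\{1+2C,2/\varepsilon\}$.

**One backward step.** We claim that, for $j\ge j_0$ and $s\in[t_0,a]$,

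$$\|\mu P_s\|\le e^{-4^j}\quad\Longrightarrow\quad\|\mu P_{s-\rho_j/36}\|\le e^{-4^{j-1}}. \tag{5}$$

Take $F(z)=\mu e^{zQ^{\Lambda_j}}h$ with $\|h\|_\infty\le1$. On $|z-s|\le\rho_j$ we have $\operatorname{Re}z\ge t_0/2$, so

$$|z|-\operatorname{Re}z=\frac{(\operatorname{Im}z)^2}{|z|+\operatorname{Re}z}\le\frac{\rho_j^2}{t_0}.$$

By (4), $|F|\le e^{4^j}$ on this disc. Since $\|\mu P_t\|$ is nonincreasing, (3) gives $|F|\le(1+C)e^{-4^j}\le1$ on $[s,s+\rho_j]$. Apply (2), take the supremum over $h$, and use (3) again:

$$\|\mu P_{s-\rho_j/36}\|\le(1+C)e^{-4^j/2}+Ce^{-4^j}\le e^{-4^{j-1}}.$$

**Iteration.** Choose $J$ with $\sum_{j=j_0}^J\rho_j>36a$, and set $\eta=e^{-4^J}$. Start at $s=a$ and apply (5) with $j=J,J-1,\dots$ as long as $s\ge t_0$. Each step leaves $s$ positive. Before the indices run out, we reach $s\in(0,t_0)$ with $\|\mu P_s\|\le\varepsilon/2$. Finally,

$$\|\mu-\mu P_s\|\le2s\sum_x\nu(x)q(x)\le2Bt_0\le\varepsilon/2.\qquad\square$$

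### B.2 Subtracting source times

For two chains, put $d_t:=\sup_x\|P_t(x,\cdot)-\widetilde P_t(x,\cdot)\|$. Contractivity gives $d_{s+t}\le d_s+d_t$. Waiting at the starting state for time $a$ gives

$$P_t(o,\cdot)\le e^{aq(o)}P_{t+a}(o,\cdot). \tag{6}$$

**Lemma B.1 (Stable subtraction).** *Suppose $\mathcal I(w)=\infty$, $0<a<b$, and $B,\varepsilon>0$. There is $\eta>0$, depending only on these data, such that the following holds. If $\widetilde q(o)\le B$, $\mathbb E_o\Phi(q(X_t))\le B$ for $0\le t\le a+b+1$, and $d_a,d_b\le\eta$, then*

$$\|P_{b-a}(o,\cdot)-\widetilde P_{b-a}(o,\cdot)\|\le\varepsilon.$$

*Proof.* Let $\alpha,\widetilde\alpha$ be the two laws from $o$ at time $b-a$, and let $\nu,\widetilde\nu$ be those at time $b$. With $A=e^{aB}$, (6) gives $\alpha\le A\nu$ and $\widetilde\alpha\le A\widetilde\nu$. Set

$$\alpha':=\min\{\widetilde\alpha,A\nu\},\qquad\mu:=(\alpha-\alpha')/A.$$

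Then $|\mu|\le\nu$ and $\|\widetilde\alpha-\alpha'\|\le A\eta$. The measure

$$(\alpha-\widetilde\alpha)P_a=(\nu-\widetilde\nu)+\widetilde\alpha(\widetilde P_a-P_a)$$

has norm at most $2\eta$, so $\|\mu P_a\|\le3\eta$. For small $\eta$, Theorem 3.1 yields $\|\mu\|\le\varepsilon/(2A)$. Thus $\|\alpha-\widetilde\alpha\|\le\varepsilon/2+A\eta$, which is at most $\varepsilon$ after decreasing $\eta$. □

*Proof of Corollary 3.2.* Every positive element of $\operatorname{span}_{\mathbb Z}D$ equals $b-a$, where $a,b$ are nonempty sums of source times. Then $d_a=d_b=0$. By (6), the moments from any state $o$ are bounded on compact time intervals. Lemma B.1 therefore applies for some $B$ and every $\varepsilon$, giving $P_{b-a}=\widetilde P_{b-a}$. Continuity extends this to the closure. □

## C Exact-Alias Construction

Throughout this appendix, $\mathcal I(w)<\infty$.

### C.1 Scales and smoothing

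Put $N_k=2^k$ for $k\ge1$. There are integers $n_k$ such that

$$\sum_k\sqrt{n_k/N_k}<\infty,\qquad n_{k+1}\le8n_k,\qquad n_k\ge N_k/k^4,\qquad w(CN_k)=o(n_k)\ \text{ for each }C>0. \tag{7}$$

To see this, note that $\beta_k:=\sqrt{w(N_k)/N_k}$ is summable, by monotonicity and (1). Choose positive $c_k\to\infty$ with $\sum_k c_k\beta_k<\infty$, and set

$$\zeta_k:=k^{-2}+\sum_{l\ge k}2^{k-l}c_l\beta_l,\qquad n_k:=\lceil N_k\zeta_k^2\rceil.$$

The sequence $\zeta_k$ is summable and $\zeta_{k+1}\le2\zeta_k$, which gives the first three properties. The last follows because $w(N_{k+l})\le n_{k+l}/c_{k+l}^2\le8^ln_k/c_{k+l}^2$ for each fixed $l$.

Take $k_0$ so large that $n_k\le N_k$ and $6N_k\le e^{n_k}$ for $k\ge k_0$. Put $\sigma_k:=\sqrt{n_kN_k}/100$. List $\sigma_{k_0},\sigma_{k_0+1},\dots$ in order, repeating $\sigma_k$ exactly $n_k$ times. Let $M_j$ be the product of the first $j$ entries, with $M_0=1$.

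Let $\mathcal S$ be the space of smooth functions on $[0,\infty)$ that vanish on $[1,\infty)$, and define

$$\mathcal A:=\Big\{\phi\in\mathcal S:\ \|\phi\|_{\mathcal A}:=\sup_{j\ge0}\|\phi^{(j)}\|_\infty/M_j<\infty\Big\}.$$

Let $\xi$ be a sum of independent variables, one uniform on $[0,2/\sigma]$ for each entry $\sigma$ of the list. Then

$$0\le\xi\le200\sum_{k\ge k_0}\sqrt{n_k/N_k}, \tag{8}$$

and this bound tends to zero as $k_0\to\infty$. Averaging over $[0,2/\sigma]$ absorbs one derivative at the cost of a factor $\sigma$. So if $\phi_0$ is continuous and vanishes on $[1,\infty)$, then

$$\|\mathbb E\phi_0(\cdot+\xi)\|_{\mathcal A}\le\|\phi_0\|_\infty. \tag{9}$$

### C.2 One line of states

Call an operator on $\mathcal S$ *elementary* if it is a finite real linear combination of maps $v\mapsto v^{(j)}(\cdot+s)$ with $s\ge0$. Elementary operators commute with one another.

**Lemma C.1 (Approximate translation).** *For integers $1\le n\le N$, there are elementary operators $U_0=I,U_1,\dots,U_N=0$ and $R_0,\dots,R_{N-1}$ with*

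$$(U_iv)'=N(U_{i+1}v-U_iv)+NR_iv,\qquad\|R_iv\|_\infty\le6\Big(\frac e{nN}\Big)^{n/2}\|v^{(n)}\|_\infty.$$

*If $\sigma>0$ and $\|v^{(j)}\|_\infty\le A\sigma^j$ for $0\le j<n$, then $\|U_iv\|_\infty\le2Ae^{2\sigma^2/N}$.*

*Proof.* Put $\psi(z)=(1+z/N)e^{-z/N}$ and write $\psi(z)^i=\sum_ja_{ij}z^j$. The inequality $|1+u|^2\le\exp(2\operatorname{Re}u+|u|^2)$ gives $|\psi(z)|\le e^{|z|^2/(2N^2)}$. By Cauchy's estimate,

$$|a_{ij}|\le\rho^{-j}e^{\rho^2/(2N)}\qquad(0\le i\le N,\ \rho>0). \tag{10}$$

Define

$$U_iv(t):=\sum_{j<n}a_{ij}v^{(j)}(t+i/N),\qquad R_i:=(1+\partial/N)U_i-U_{i+1}.$$

Then $U_0=I$, $U_N=0$ on $\mathcal S$, and the differential identity holds. Taking $\rho=2\sigma$ in (10) gives the bound on $U_iv$.

For the remainder, put $\tau=t+(i+1)/N$ and write

$$(1+\partial/N)U_iv(t)=\sum_{j\le n}b_jv^{(j)}(\tau-1/N),\qquad b_j=a_{ij}\mathbf 1\{j<n\}+a_{i,j-1}/N,$$

where $a_{i,-1}=0$. With $\rho=\sqrt{nN}\le N$, (10) gives $|b_j|\le2e^{n/2}\rho^{-j}$.

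Expand each $v^{(j)}(\tau-1/N)$ about $\tau$, retaining the derivatives of $v$ of order below $n$. For $l<n$, the coefficient of $v^{(l)}(\tau)$ is the coefficient of $z^l$ in $(1+z/N)\psi(z)^ie^{-z/N}$, which is $a_{i+1,l}$. The retained terms therefore equal $U_{i+1}v(t)$. The Taylor remainders total at most

$$\|v^{(n)}\|_\infty\sum_{j\le n}\frac{|b_j|}{N^{n-j}(n-j)!}\le2e^{n/2}\rho^{-n}e^{\rho/N}\|v^{(n)}\|_\infty.$$

Since $2e^{\rho/N}\le6$, the lemma follows. □

### C.3 An exact clock

A *word of level $k\ge k_0$* is a tuple $x=(i_{k_0},\dots,i_k)$ with $0\le i_l<N_l$. Let $x0$ be the word obtained by appending a zero. Let $x^+$ be obtained by increasing the last letter, with $x^+=\ast$ if that letter reaches $N_k$.

The *clock chain* has a hub $\ast$ and two copies of the set of words, marked $+$ and $-$. Within either copy, a level-$k$ word jumps

$$x\to x^+\text{ at rate }N_k,\qquad x\to x0\text{ at rate }e^{-n_k},\qquad x\to\ast\text{ at rate }1-e^{-n_k}.$$

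Rates to a common destination are added. The hub jumps to the word $(0)$ of each copy at rate $1/2$. Let $x_0$ denote that word in the $+$ copy.

Each level is finite and the level increases at rate at most one, so the chain is nonexplosive. It is irreducible, and every word jumps to the hub at rate at least $1/2$. It therefore has a unique stationary law $\pi$, which is invariant under exchanging the copies. Balance of flow across the cut above level $k$, at the hub, and at $x_0$ gives

$$\pi(\text{level}>k)\le2e^{-n_k},\qquad\pi(\ast)\ge\frac13,\qquad\pi(x_0)\ge\frac1{6(N_{k_0}+1)}. \tag{11}$$

Level $k>k_0$ has exit rate $N_k+1$ and mass at most $2e^{-n_k/8}$. By (7), $\log\Phi(C(N_k+2))=o(n_k)$, so

$$\sum_x\pi(x)\,\Phi\big(C(q(x)+1)\big)<\infty\qquad\text{for every }C>0. \tag{12}$$

**Lemma C.2 (Exact translation).** *There are a constant $\kappa$ and functionals $\ell_x$, each a finite combination of point values of derivatives, such that for $\phi\in\mathcal A$ and $s\ge0$,*

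$$|\ell_x(\phi)|\le\kappa\|\phi\|_{\mathcal A},\qquad\sum_yP_s(x,y)\ell_y(\phi)=e^{-s}\ell_x(\phi(\cdot+s)). \tag{13}$$

*Moreover, $\ell_{x_0}(\phi)=\phi(0)$, and exchanging the copies changes the sign of $\ell_x$.*

*Proof.* Let $U_i^{(k)},R_i^{(k)}$ come from Lemma C.1 with $(n,N)=(n_k,N_k)$. For a level-$k$ word in the copy with sign $\pm$, set

$$K_x:=\pm\,U^{(k)}_{i_k}\prod_{k_0\le l<k}\big(e^{n_l}N_lR^{(l)}_{i_l}\big).$$

Put $K_\ast=0$ and $\ell_x(\phi)=K_x\phi(0)$. The differential identity in Lemma C.1 becomes

$$(K_x\phi)'=N_k(K_{x^+}\phi-K_x\phi)+e^{-n_k}K_{x0}\phi. \tag{14}$$

Let $v$ be the product over $l<k$ applied to $\phi$. Its factors commute with differentiation, and factor $l$ costs $n_l$ derivatives. For $0\le j<n_k$, the definition of the numbers $M_j$ therefore gives

$$\|v^{(j)}\|_\infty\le\|\phi\|_{\mathcal A}\,\sigma_k^j\prod_{k_0\le l<k}6N_l\Big(\frac{e^{3/2}}{100}\Big)^{n_l}\le\|\phi\|_{\mathcal A}\,\sigma_k^j\prod_{k_0\le l<k}e^{-n_l}.$$

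Here we used $6N_l\le e^{n_l}$ and $e^{3/2}/100<e^{-2}$. The last part of Lemma C.1 yields

$$\|K_x\phi\|_\infty\le2e^{n_k/5000}\|\phi\|_{\mathcal A}\prod_{k_0\le l<k}e^{-n_l}.$$

Since $n_k\le8n_{k-1}$, this is at most $\kappa\|\phi\|_{\mathcal A}$ with $\kappa=2e^{n_{k_0}}$.

By (14), the bounded function $u(t,x)=e^{-t}K_x\phi(t)$ solves $\partial_tu=Qu$ at every word. It also does so at the hub, where the two copies cancel. Apply Dynkin's formula to $u(s-t,X_t)$, stopped above a finite level. Nonexplosion and bounded convergence remove the stopping and give $P_su(0,\cdot)=u(s,\cdot)$. This is (13). □

Let $\widehat Q$ be the time reversal of the clock. It is nonexplosive, has the same exit rates and stationary law, and satisfies $\pi(x)\widehat P_t(x,y)=\pi(y)P_t(y,x)$ (Norris, 1997, Theorem 3.7.1).

*Remark C.3 (Theorem 3.1 needs divergence).* For large $k_0$, (8) and (9) supply $\phi\in\mathcal A$ with $\phi(0)\ne0$. After scaling, $\mu(x)=\pi(x)\ell_x(\phi)$ is nonzero and satisfies $|\mu|\le\pi$. By (13), $\mu\widehat P_1=0$.

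### C.4 From a periodic function to an alias pair

*Proof of Theorem 4.1.* **Step 1: a function of two times.** Since $r\notin\mathcal Z(D)$, some continuous $D$-periodic $f$ on $[0,L]$, with $L>r$, has $f(r)\ne f(0)$. Replacing $f$ by a short forward moving average and slightly decreasing $L$, we may assume $f\in C^1$. Rescale time so that $L=1$. Undoing this later multiplies all rates by a constant, which (12) permits.

Choose a smooth $\chi$ with $\chi(r)=1$ that vanishes on $[(1+r)/2,\infty)$. On $[0,\infty)^2$, set

$$G_0(u,v)=f(u)\chi(u+v),\qquad H_0(u,v)=f'(u)\chi(u+v),$$

both extended by zero. With $\xi'$ an independent copy of $\xi$, let

$$G(u,v)=\mathbb E\,G_0(u+\xi,v+\xi'),\qquad H(u,v)=\mathbb E\,H_0(u+\xi,v+\xi').$$

These functions are smooth, and $H=(\partial_u-\partial_v)G$. Hence

$$\Gamma_t(u,v):=G(u+t,v)-G(u,v+t)=\int_0^tH(u+s,v+t-s)\,ds. \tag{15}$$

For $\Delta\in D$, we have $G_0(u+\Delta,v)=G_0(u,v+\Delta)$: either the common cutoff factor vanishes, or $u+\Delta<1$ and periodicity applies. Thus $\Gamma_\Delta\equiv0$. Also $G_0(r,0)-G_0(0,r)=f(r)-f(0)\ne0$. By (8), we can fix $k_0$ so large that $\Gamma_r(0,0)\ne0$.

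**Step 2: two clocks.** For a smooth function $F(u,v)$, let $[F](x,y)$ be the result of applying $\ell_x$ in $u$ and $\ell_y$ in $v$. The argument for (9) gives

$$\|\partial_u^i\partial_v^jH\|_\infty\le M_iM_j\|H_0\|_\infty.$$

Applying one of the functionals to $H$, or to a forward translate of $H$, therefore leaves an element of $\mathcal A$ of norm at most $\kappa\|H_0\|_\infty$. Two uses of (13) give $|[H]|\le\kappa^2\|H_0\|_\infty$ and

$$\sum_{a,b}P_s(x,a)P_{t-s}(y,b)[H](a,b)=e^{-t}[H(\cdot+s,\cdot+t-s)](x,y). \tag{16}$$

**Step 3: the generators.** Let $Q^0$ be the disjoint union of the clock and its reversal, with the states of the latter marked by primes. It has stationary law $\bar\pi=(\pi/2,\pi/2)$. Let $\Pi$ be the matrix with every row equal to $\bar\pi$. Define

$$V(x,y')=[H](x,y)\,\pi(y),$$

with all other entries zero. The sign symmetry in Lemma C.2 gives $V\Pi=\Pi V=0$, and the block structure gives $VP_s^0V=0$. For $\theta=(4\kappa^2\|H_0\|_\infty)^{-1}$, the matrices $J^\pm=\Pi\pm\theta V$ are stochastic with strictly positive entries. Put

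$$Q^\pm=Q^0+J^\pm-I.$$

These chains follow $Q^0$ and take a $J^\pm$-step at each ring of a unit-rate Poisson clock. They are irreducible and nonexplosive. Their exit rates coincide and exceed those of $Q^0$ by at most one.

Since $J^\pm P^0_sJ^\pm=\Pi$, conditioning on zero, one, or at least two rings gives

$$P_t^\pm=e^{-t}P_t^0+(1-e^{-t})\Pi\pm\theta e^{-t}\int_0^tP_s^0VP^0_{t-s}\,ds. \tag{17}$$

Both chains are therefore uniformly ergodic with stationary law $\bar\pi$. Combining (17), the reversal identity, (16) and (15), we obtain

$$(P_t^+-P_t^-)(x,y')=2\theta e^{-2t}\pi(y)\,[\Gamma_t](x,y). \tag{18}$$

All other entries of the difference vanish. The kernels thus agree on $D$, whereas $p_\pm:=P_r^\pm(x_0,x_0')$ satisfy

$$p_+-p_-=2\theta e^{-2r}\pi(x_0)\Gamma_r(0,0)\ne0.$$

Relabel the chains so that $p_+>p_-$.

**Step 4: amplification.** Replace each chain by $m$ independent copies, and let $o=(x_0,\dots,x_0)$. Let $g$ indicate that the fraction of coordinates at $x_0'$ exceeds $(p_++p_-)/2$. By Hoeffding's inequality, the target values differ by at least

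$$1-2\exp\{-m(p_+-p_-)^2/2\},$$

which exceeds $\gamma$ for large $m$.

The product chains are irreducible and uniformly ergodic, and they share their exit rates, stationary law and source kernels. The bound $\Phi(\sum_iq_i)\le\sum_i\Phi(mq_i)$ and (12) give a finite stationary $\Phi$-moment. Any chain with a positive stationary law $\varpi$ satisfies

$$P_t(x,\cdot)\le\varpi/\varpi(x), \tag{19}$$

so both products belong to $\mathcal C_w$.

Finally, every legal query has the same response law in the two control models. The learner therefore chooses the first action with the same probability $p$ in both. Its two regrets are at least $(1-p)\gamma$ and $p\gamma$, and one of these is at least $\gamma/2$. □

## D Finite-State Proofs

*Proof of Theorem 5.1, part 1.* Choose nonempty sums $a<b$ of source times with $4B|r-(b-a)|\le\gamma$. Let $l$ bound their numbers of summands. These choices do not depend on the instance.

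In an admissible instance, some action has values that differ by at least $\gamma$ between the models. Its two target rows at $o$ are then at $\ell^1$ distance at least $2\gamma$. Each row is $2B$-Lipschitz in time because $q(o)\le B$, so the rows at time $b-a$ are at distance at least $\gamma$.

Lemma B.1 with $\varepsilon=\gamma/2$ forces $\max\{d_a,d_b\}>\eta$ for an instance-independent $\eta>0$. By subadditivity, some legal query has response laws at distance greater than $\eta/l$. The learner knows both candidates, so it can select that query and an event that separates its two laws. By Hoeffding's inequality, $O(l^2/\eta^2)$ repetitions suffice. □

*Proof of Theorem 5.1, part 2.* Keep the functions and constants of Appendix C. Truncate the clock at level $k$ by redirecting the upward jumps from that level to the hub. The resulting finite chain retains the sign symmetry. Its stationary law $\pi_k$ satisfies (11) and (12) with bounds independent of $k$.

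The function $u$ in Lemma C.2 now solves the backward equation with residual at most $e^{-t}e^{-n_k}\kappa\|\phi\|_{\mathcal A}$. By Duhamel's formula, the identity in (13) holds with error at most $e^{-n_k}\kappa\|\phi\|_{\mathcal A}$, uniformly in $x$ and $s$. Consequently (16) holds with error at most $2\kappa^2\|H_0\|_\infty e^{-n_k}$.

Repeat Step 3 with this clock and its reversal. Formula (17) remains exact, and (18), with $\pi_k$ in place of $\pi$, holds with error at most

$$te^{-t}e^{-n_k}\pi_k(y)\le e^{-n_k}\pi_k(y).$$

Thus $d_\Delta\le e^{-n_k}$ for every $\Delta\in D$. The lower bound on $\pi_k(x_0)$ keeps $|p_+-p_-|$ bounded away from zero for large $k$. One value of $m$ therefore gives gap at least $\gamma$ for all large $k$. By (11), (12) and (19), the resulting finite instances are $(B,\gamma)$-admissible for a single $B$.

For every source query, the two product laws are at distance at most $me^{-n_k}$. Coupling the responses one at a time bounds the total variation distance between two adaptive $n$-query transcripts by $nme^{-n_k}$. Success with probability $2/3$ in both models requires this distance to be at least $1/3$. Hence

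$$\mathsf N(B,\gamma)\ge\frac{e^{n_k}}{3m}$$

for all large $k$, and $\mathsf N(B,\gamma)=\infty$. □
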